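\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\overline{\boldsymbol{v}}}
\allowdisplaybreaks[3]

\begin{document}

\title{Age of Information: A First-Passage Proof for Two Parallel M/M/1/1 Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors report on one process through independent M/M/1/1 blocking queues with arbitrary positive rates. Yang et al.\ used a stochastic hybrid system (SHS) to express the average age of information (AoI) through 27 linear equations. This paper gives a short proof of their theorem that needs neither SHS theory nor any record of the order of the updates. The average AoI equals the mean time until a newly generated update is delivered. That mean obeys a one-line recursion, and adding up the equations of the theorem gives the same recursion. The proof also shows that the equations have exactly one solution, and it yields a closed form for all four rates.
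\end{abstract}

\begin{IEEEkeywords}
Age of information, parallel queues, first-passage time.
\end{IEEEkeywords}

\section{Introduction}
A remote monitor is useful only while its data are recent. The age of information (AoI) measures this by $\Delta(t)=t-u(t)$, where $u(t)$ is the latest generation time among the updates delivered by time $t$ \cite{kaul}. Its long-run time average is the average AoI.

For a single M/M/1/1 queue, the average AoI was found in \cite{costa}. With several queues, updates can overtake one another, and a common tool is the stochastic hybrid system (SHS) method of Yates and Kaul \cite{shs}. Yang et al.\ \cite[Theorem~1]{source} applied it to two parallel M/M/1/1 queues. Their proof encodes the order of the updates in a nine-state chain, works out 18 transitions with their reset maps, and solves for the stationary distribution. It then invokes the SHS theorem, which rests on Dynkin's formula and on the convergence of differential equations for the moments. The later conference paper \cite{vtc} on the same model also uses SHS, as does the study of many zero-wait sensors in \cite{chen}.

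Several works avoid SHS in related models. Bhati, Pillai and Vaze \cite{bhati} observed that the age of independent parallel queues is a minimum of independent ages, and multiplied the known tails for M/M/1 queues; see also \cite{fidler}. This is the closest alternative to the present approach. Given the single-queue age distribution \cite{champati11}, it would express the average AoI of our system as an integral, which would still have to be related to the equations of \cite{source}. Akar and Ulukus \cite{akar1,akar2} obtain age distributions in multi-server systems from an absorbing chain that follows a tagged update. Champati, Al-Zubaidy and Gross \cite[Lemma~2]{champati} use the fact that the age is large exactly when no recently generated update has been delivered. For gossip networks, Maranzatto and Michelen \cite{mm} identify the age with a first-passage time, and Maranzatto and Ulukus \cite{mu} use this to rederive moment identities.

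We start from the observation used in \cite{champati}, and we keep the two sensors separate as in \cite{bhati}. Seen from a fixed instant, each sensor is at most three exponential stages away from delivering a new update. The average AoI is the mean duration of the race between them, in which overtaking plays no role. Our contribution is to show that sums of the equations of \cite{source} are precisely the rescaled first-step equations of this race. This proves their theorem for all positive rates, using only memorylessness and the ergodic theorem. No age distribution has to be computed or quoted. Solving the recursion then gives a closed form without the restriction to equal service rates made in the corollaries of \cite{source}.

Section II fixes the model. Section III proves the theorem and derives the closed forms. Section IV gives an exact numerical example, and Section V concludes.

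\section{System Model}
Sensor $i\in\{1,2\}$ generates updates as a Poisson process of rate $\lambda_i>0$. An update that finds its sensor idle is delivered after an exponential service time of rate $\mu_i>0$. An update that finds it busy is lost. The arrival processes and the service times are mutually independent. The monitor keeps the most recently generated update that it has received. The initial occupancies and the finite initial ages are arbitrary, and the average AoI is
\begin{equation*}
\overline{\Delta}=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt .
\end{equation*}

Let $Z(t)\in\{\text{idle},\text{busy}\}^2$ record the occupancies. Its coordinates are independent two-state Markov chains, and in equilibrium sensor $i$ is busy with probability $\lambda_i/(\lambda_i+\mu_i)$. Throughout,
\begin{equation*}
M=\mu_1+\mu_2,\qquad D=(\lambda_1+\mu_1)(\lambda_2+\mu_2).
\end{equation*}

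\section{Average Age of the Two-Sensor System}
We first replace the age by a waiting time, and then compute the mean of that waiting time.

\subsection{First-Passage Times for AoI}
We use Birkhoff's ergodic theorem in the following standard form \cite{kallenberg}. For a stationary irreducible finite-state Markov chain indexed by $\mathbb{R}$, the average of an integrable path functional over the time shifts in $[0,\tau]$ converges almost surely to its mean as $\tau\to\infty$.

Let $T(s)$ be the time from $s$ until the first delivery of an update generated after $s$.

\begin{lemma}\label{lem}
From any initial condition, $\overline{\Delta}=\E[T(0)]$ almost surely, where the expectation is taken with $Z$ stationary.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be stationary on $\mathbb{R}$. Each busy period of a sensor runs from the generation of an update to its delivery. Hence $\Delta(t)$ and $T(t)$ are fixed functionals of the path of $Z$ shifted by $t$. For $x\ge0$,
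\begin{equation}\label{dual}
\Delta(t)\ge x\iff T(t-x)>x,
\end{equation}
since both sides say that no update generated after $t-x$ has been delivered by $t$. Taking probabilities and integrating over $x$ gives $\E[\Delta(0)]=\E[T(0)]$. This mean is finite, because sensor 1 alone needs at most a residual service, an idle period and one more service. The ergodic theorem now gives the claim in the stationary case.

For any other initial condition, condition on $Z(0)$, each value of which has positive probability. The initial ages have no effect on $\Delta(t)$ after the finite time $T(0)$, so they do not change the limit.
\end{IEEEproof}

\subsection{Average AoI for Arbitrary Rates}

\begin{thm}[{\cite[Theorem~1]{source}}]\label{main}
For all positive $\lambda_1,\lambda_2,\mu_1,\mu_2$, the average AoI of the system in Section II is almost surely $\overline{\Delta}=\sum_{q=0}^8\bar v_{q0}$, where the vectors $\vv_q=[\bar v_{q0},\bar v_{q1},\bar v_{q2}]$ form the unique solution of
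\begin{subequations}\label{sys}
\begin{align}
(\lambda_1+\lambda_2)\vv_0={}&\bar\pi_0[1,1,1]+\mu_1[\bar v_{11}+\bar v_{20},0,0]\notag\\
&+\mu_2[\bar v_{42}+\bar v_{50},0,0],\label{sysa}\\
(\lambda_2+\mu_1)\vv_1={}&\bar\pi_1[1,1,0]+\lambda_1[\bar v_{00},0,0]\notag\\
&+\mu_2[\bar v_{62}+\bar v_{80},\bar v_{61}+\bar v_{81},0],\\
(\lambda_2+\mu_1)\vv_2={}&\bar\pi_2[1,1,0]\notag\\
&+\mu_2[\bar v_{32}+\bar v_{72},\bar v_{31}+\bar v_{71},0],\\
M\vv_3={}&\bar\pi_3[1,1,1]+\lambda_2[\bar v_{10},\bar v_{11},0],\\
(\lambda_1+\mu_2)\vv_4={}&\bar\pi_4[1,0,1]+\lambda_2[\bar v_{00},0,0]\notag\\
&+\mu_1[\bar v_{31}+\bar v_{70},0,\bar v_{32}+\bar v_{72}],\\
(\lambda_1+\mu_2)\vv_5={}&\bar\pi_5[1,0,1]\notag\\
&+\mu_1[\bar v_{61}+\bar v_{81},0,\bar v_{62}+\bar v_{82}],\label{sysf}\\
M\vv_6={}&\bar\pi_6[1,1,1]+\lambda_1[\bar v_{40},0,\bar v_{42}],\\
M\vv_7={}&\bar\pi_7[1,1,1]+\lambda_2[\bar v_{20},\bar v_{21},0],\\
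M\vv_8={}&\bar\pi_8[1,1,1]+\lambda_1[\bar v_{50},0,\bar v_{52}],
\end{align}
\end{subequations}
with the constants $\bar\pi_0=\mu_1\mu_2/D$ and
\begin{gather*}
\bar\pi_1=\frac{\lambda_1\mu_1\mu_2(\lambda_2+M)}{(\lambda_2+\mu_1)MD},\quad
\bar\pi_2=\frac{\lambda_1\lambda_2\mu_2^2}{(\lambda_2+\mu_1)MD},\\
\bar\pi_4=\frac{\lambda_2\mu_1\mu_2(\lambda_1+M)}{(\lambda_1+\mu_2)MD},\quad
\bar\pi_5=\frac{\lambda_1\lambda_2\mu_1^2}{(\lambda_1+\mu_2)MD},\\
(\bar\pi_3,\bar\pi_7)=\frac{\lambda_2}{M}(\bar\pi_1,\bar\pi_2),\quad
(\bar\pi_6,\bar\pi_8)=\frac{\lambda_1}{M}(\bar\pi_4,\bar\pi_5).
\end{gather*}
\end{thm}

These are the equations and constants of \cite{source}, whose $G$ equals $M^2D$. We have corrected one misprint: in \eqref{sysf}, $\bar v_{82}$ replaces the nonexistent $\bar v_{68}$, in agreement with the transition table of \cite{source}.\footnote{The drift vector specified in \cite{source} would give $[1,0,0]$ in \eqref{sysa} in place of the printed $[1,1,1]$. This affects only $\bar v_{01}$ and $\bar v_{02}$, and our proof covers both readings.}

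\begin{IEEEproof}
\emph{1) The race.} Say that a sensor is in phase 3 while it serves an update generated by time 0, in phase 2 while it waits for its next update, and in phase 1 while it serves that update. On delivering it, the sensor enters phase 0. The two phases count down independently. Sensor 1 leaves phase $j$ at rate $a_j$ and sensor 2 leaves phase $k$ at rate $b_k$, where
\begin{equation*}
(a_1,a_2,a_3)=(\mu_1,\lambda_1,\mu_1),\quad (b_1,b_2,b_3)=(\mu_2,\lambda_2,\mu_2).
\end{equation*}
Thus $T(0)$ is the first time that either phase is 0. Let $h_{jk}$ be the mean of this hitting time from phases $(j,k)\in\{1,2,3\}^2$. Conditioning on the first jump gives
\begin{equation}\label{rec}
(a_j+b_k)h_{jk}=1+a_jh_{j-1,k}+b_kh_{j,k-1}.
\end{equation}
Here and in \eqref{recw}, terms with an index 0 are omitted.

Put $p_{jk}=\lambda_1\lambda_2\mu_1\mu_2/(Da_jb_k)$. In equilibrium the race starts at $(j,k)\in\{2,3\}^2$ with probability $p_{jk}$. With $w_{jk}=p_{jk}h_{jk}$, Lemma~\ref{lem} therefore gives
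\begin{equation}\label{avg}
\overline{\Delta}=w_{22}+w_{32}+w_{23}+w_{33}.
\end{equation}
Since $a_jp_{jk}$ does not depend on $j$ and $b_kp_{jk}$ does not depend on $k$, multiplying \eqref{rec} by $p_{jk}$ yields
\begin{equation}\label{recw}
(a_j+b_k)w_{jk}=p_{jk}+a_{j-1}w_{j-1,k}+b_{k-1}w_{j,k-1}.
\end{equation}
This recursion determines the $w_{jk}$, by induction on $j+k$.

\begin{table*}[t]
\caption{Sums of the scalar equations in \eqref{sys}. Here $B=\bar\pi_3+\bar\pi_6+\bar\pi_7+\bar\pi_8$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}r@{${}={}$}l}
\toprule
Sum of unknowns & \multicolumn{2}{c}{Sum of their equations}\\
\midrule
$s_{11}=\bar v_{32}+\bar v_{61}+\bar v_{72}+\bar v_{81}$ & $Ms_{11}$ & $B$\\
$s_{12}=\bar v_{11}+\bar v_{20}$ & $(\mu_1+\lambda_2)s_{12}$ & $\bar\pi_1+\bar\pi_2+\mu_2s_{11}$\\
$s_{21}=\bar v_{42}+\bar v_{50}$ & $(\lambda_1+\mu_2)s_{21}$ & $\bar\pi_4+\bar\pi_5+\mu_1s_{11}$\\
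$s_{13}=\bar v_{31}+\bar v_{61}+\bar v_{70}+\bar v_{81}$ & $Ms_{13}$ & $B+\lambda_2s_{12}$\\
$s_{31}=\bar v_{32}+\bar v_{62}+\bar v_{72}+\bar v_{80}$ & $Ms_{31}$ & $B+\lambda_1s_{21}$\\
$s_{22}=\bar v_{00}$ & $(\lambda_1+\lambda_2)s_{22}$ & $\bar\pi_0+\mu_1s_{12}+\mu_2s_{21}$\\
$s_{32}=\bar v_{10}+\bar v_{20}$ & $(\mu_1+\lambda_2)s_{32}$ & $\bar\pi_1+\bar\pi_2+\lambda_1s_{22}+\mu_2s_{31}$\\
$s_{23}=\bar v_{40}+\bar v_{50}$ & $(\lambda_1+\mu_2)s_{23}$ & $\bar\pi_4+\bar\pi_5+\mu_1s_{13}+\lambda_2s_{22}$\\
$s_{33}=\bar v_{30}+\bar v_{60}+\bar v_{70}+\bar v_{80}$ & $Ms_{33}$ & $B+\lambda_1s_{23}+\lambda_2s_{32}$\\
\bottomrule
\end{tabular}
\end{table*}

\emph{2) The same recursion inside \eqref{sys}.} Given a solution of \eqref{sys}, form the sums $s_{jk}$ in the left column of Table~\ref{tab}. Adding the scalar equations of the summands gives the right column. To evaluate its constant terms, use the identity $\mu_1(\lambda_2+M)+\lambda_2\mu_2=(\lambda_2+\mu_1)M$ and its counterpart with the sensors exchanged. We get $\bar\pi_0=p_{22}$ and
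\begin{align*}
\bar\pi_1+\bar\pi_2&=\lambda_1\mu_2/D=p_{12}=p_{32},\\
\bar\pi_4+\bar\pi_5&=\lambda_2\mu_1/D=p_{21}=p_{23},\\
B&=\bigl(\lambda_2(\bar\pi_1+\bar\pi_2)+\lambda_1(\bar\pi_4+\bar\pi_5)\bigr)/M\\
&=\lambda_1\lambda_2/D=p_{11}=p_{13}=p_{31}=p_{33}.
\end{align*}
So the right column is exactly \eqref{recw}, and $s_{jk}=w_{jk}$. By \eqref{avg} and the last four rows of the table,
\begin{equation*}
\overline{\Delta}=s_{22}+s_{32}+s_{23}+s_{33}=\sum_{q=0}^8\bar v_{q0}.
\end{equation*}

\emph{3) Solvability.} Each of the 17 unknowns in Table~\ref{tab} is given by its equation in \eqref{sys} in terms of constants and unknowns from earlier rows. The equations for $\bar v_{01},\bar v_{02},\bar v_{12},\bar v_{22},\bar v_{41},\bar v_{51}$ have constant right sides. The remaining pairs $(\bar v_{21},\bar v_{71})$ and $(\bar v_{52},\bar v_{82})$ then satisfy $2\times2$ systems with determinants $\mu_1(\lambda_2+M)>0$ and $\mu_2(\lambda_1+M)>0$. Hence \eqref{sys} has exactly one solution.
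\end{IEEEproof}

Step 1 already determines the average AoI. Steps 2 and 3 serve only to put it in the form given in \cite{source}. For an explicit formula it is quicker to use \eqref{rec}.

\begin{corollary}\label{closed}
For all positive rates, put
\begin{equation*}
\alpha=\frac{\lambda_2+M}{(\lambda_2+\mu_1)M},\qquad
\beta=\frac{\lambda_1+M}{(\lambda_1+\mu_2)M}.
\end{equation*}
Then the average AoI satisfies
\begin{align}
D\overline{\Delta}={}&\frac{\mu_1\mu_2(1+\lambda_1\alpha+\lambda_2\beta)^2}{\lambda_1+\lambda_2}
+\lambda_1\mu_2\alpha+\lambda_2\mu_1\beta\notag\\
&+\frac{\lambda_1\lambda_2}{M}\bigl(1+\mu_2\alpha+\mu_1\beta+2\mu_1\mu_2\alpha\beta\bigr).\label{formula}
\end{align}
\end{corollary}

\begin{IEEEproof}
From \eqref{rec} we get $h_{11}=1/M$, $h_{12}=\alpha$, $h_{21}=\beta$, and
\begin{gather*}
h_{13}=(1+\mu_2\alpha)/M,\qquad h_{31}=(1+\mu_1\beta)/M,\\
h_{22}=(1+\lambda_1\alpha+\lambda_2\beta)/(\lambda_1+\lambda_2).
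\end{gather*}
In \eqref{avg}, use \eqref{rec} to eliminate first $h_{33}$ and then $h_{32}$ and $h_{23}$:
\begin{align*}
D\overline{\Delta}={}&\mu_1\mu_2h_{22}+\lambda_1\mu_2h_{32}+\lambda_2\mu_1h_{23}+\lambda_1\lambda_2h_{33}\\
={}&\mu_1\mu_2h_{22}+\lambda_1\mu_2\alpha(1+\mu_1h_{22}+\lambda_2h_{31})\\
&+\lambda_2\mu_1\beta(1+\mu_2h_{22}+\lambda_1h_{13})+\lambda_1\lambda_2/M.
\end{align*}
Inserting the values of $h_{22}$, $h_{13}$ and $h_{31}$ gives \eqref{formula}.
\end{IEEEproof}

Setting $\mu_1=\mu_2$ in \eqref{formula} and expanding recovers \cite[Corollary~1]{source}. For identical sensors, substituting $\alpha=\beta=(\lambda+2\mu)/(2\mu(\lambda+\mu))$ gives the following.

\begin{corollary}[{\cite[Corollary~2]{source}}]
If $\lambda_1=\lambda_2=\lambda$ and $\mu_1=\mu_2=\mu$, then
\begin{equation*}
\overline{\Delta}=\frac{5\lambda^5+20\lambda^4\mu+34\lambda^3\mu^2+30\lambda^2\mu^3+12\lambda\mu^4+2\mu^5}{4\lambda\mu(\lambda+\mu)^4}.
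\end{equation*}
\end{corollary}

\section{Numerical Results}
The following exact example illustrates the results and is not used in the proofs. Take $(\lambda_1,\lambda_2,\mu_1,\mu_2)=(1,2,2,1)$, so that $M=3$ and $D=9$. Recursion \eqref{rec} gives
\begin{equation*}
(h_{jk})=\begin{bmatrix}
1/3&5/12&17/36\\
2/3&11/12&43/36\\
7/9&79/72&323/216
\end{bmatrix},
\end{equation*}
and so
\begin{equation*}
\overline{\Delta}=\frac{2h_{22}+h_{32}+4h_{23}+2h_{33}}{9}=\frac{2311}{1944}.
\end{equation*}
Formula \eqref{formula} gives the same value. Solving \eqref{sys} directly gives
\begin{multline*}
1944\,(\bar v_{00},\bar v_{10},\dots,\bar v_{80})\\
=(396,216,21,184,792,240,328,22,112),
\end{multline*}
and these entries add up to $2311$, as Theorem~\ref{main} requires.

\section{Conclusion}
For two independent M/M/1/1 blocking queues, the average AoI is the mean duration of a race between two countdowns of at most three exponential stages each. The linear equations of \cite{source} add up to the rescaled first-step equations of this race. This proves the theorem of \cite{source} for all positive rates without SHS theory, and gives the closed form \eqref{formula}.

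\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{shs} R. D. Yates and S. K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{source} T. Yang, Z. Chen, H. H. Yang, M. Wang, Y. Jia, and T. Q. S. Quek, ``Age of information: A two-sensor status update system monitoring the same process,'' arXiv:2206.05710, 2022.
\bibitem{vtc} T. Yang, Z. Chen, H. H. Yang, N. Pappas, M. Wang, Y. Jia, and T. Q. S. Quek, ``On the information freshness of a two-sensor status update system,'' in \emph{Proc. IEEE Vehicular Technology Conference}, 2023.
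\bibitem{chen} Z. Chen, K. Lang, N. Pappas, H. H. Yang, M. Wang, Z. Tian, and T. Q. S. Quek, ``Timeliness of status update system: The effect of parallel transmission using heterogeneous updating devices,'' \emph{IEEE Trans. Commun.}, vol.~72, no.~11, pp.~7093--7107, 2024.
\bibitem{bhati} A. Bhati, S. R. B. Pillai, and R. Vaze, ``On the age of information of a queuing system with heterogeneous servers,'' arXiv:2109.05752, 2021.
\bibitem{fidler} M. Fidler, J. Champati, J. Widmer, and M. Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
\bibitem{champati11} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds,'' arXiv:1905.04068, 2019.
\bibitem{akar1} N. Akar and S. Ulukus, ``Age of information in a single-source generate-at-will dual-server status update system,'' arXiv:2404.01229, 2024.
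\bibitem{akar2} N. Akar and S. Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals,'' arXiv:1910.09949, 2019.
\bibitem{mm} T. J. Maranzatto and M. Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{mu} T. J. Maranzatto and S. Ulukus, ``Deriving moments in the age of gossip process from percolation,'' arXiv:2509.13981, 2025.
\bibitem{kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. New York: Springer, 2002.
\end{thebibliography}

\end{document}
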